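\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\begin{center}
{\LARGE Random projections preserve the landscape of trust region\\[3pt] problems with bounded Hessian trace and Frobenius norm}
\par\bigskip Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
Random projections are used in derivative free optimization to replace $n$ variables by $d\ll n$ variables. We consider an objective and $m$ constraints on the unit ball, none of them necessarily convex. We assume that each has a gradient of norm at most one at the center, and a Hessian whose Frobenius norm and absolute trace are at most one on all of $\R^n$. We show that, with probability $1-\delta$, a Gaussian projection to $d=O(\eps^{-2}\log\frac{m+1}{\eps\delta})$ variables preserves, up to an additive error $\eps$, both the joint range of the functions and the persistent topology of their sublevel sets. Every point of the projected problem can be turned into a point of the ball with the same values, up to $\eps$, by $O(n/\eps)$ evaluations, which may lie outside the ball. For fixed $\delta$ the order of $d$ is optimal when $\eps^{-3}\le m\le n$. For Lipschitz functions, Hessian bounds of this kind are necessary, up to uniform approximation, if ranges are to be preserved on all trust regions of radius at most one with $d$ independent of $n$.
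\end{abstract}

\section{Introduction}

In derivative free optimization (DFO) the objective and the constraints are {\it black boxes}: they can be evaluated, but no formula for them is available \cite{CSV}. Trust region (TR) methods work on one ball at a time. After scaling, the problem on such a ball is
\begin{equation}\label{eq:main}
v^*=\min\,\{f_0(x)\;|\;f_i(x)\le 0\ (1\le i\le m),\ x\in B^n\},
\end{equation}
where $B^n$ is the unit ball of the Euclidean norm $\|\cdot\|$ on $\R^n$. We write $F=(f_0,\dots,f_m)$. One {\it evaluation} returns the exact vector $F(x)$ at a chosen point $x\in\R^n$.

We call $f\in C^2(\R^n)$ {\it admissible} if $\|\nabla f(0)\|\le1$ and
\begin{equation}\label{eq:H}
\|\nabla^2 f(x)\|_F\le 1,\qquad |\tr\nabla^2 f(x)|\le 1\qquad\text{for all }x\in\R^n .
\end{equation}
Both inequalities follow from the nuclear norm bound $\|\nabla^2f(x)\|_*\le 1$. Constants other than $1$ are handled by rescaling $f$.

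For example, $f(x)=\sum_j c_j\psi_j(\ip{a_j}{x})$ is admissible whenever $\sum_j|c_j|\le1$, $\|a_j\|\le1$ and $|\psi_j'|,|\psi_j''|\le1$. It may have any number of terms and depend on all $n$ variables. A second example is the classical TR subproblem
\begin{equation}\label{eq:trs}
\min\,\{x^\top Qx+c^\top x\;|\;Ax\le b,\ x\in B^n\},
\end{equation}
where $Q$ is symmetric and $A$ has unit rows. Its functions are admissible once the objective is divided by $\max(\|c\|,2\|Q\|_F,2|\tr Q|)$.

\subsection{The obstacle\dots}

Vu, Poirion, D'Ambrosio and Liberti \cite{VPDL} proposed to substitute $x=P^\top u$ in \eqref{eq:trs}, where $P$ is a Gaussian $d\times n$ matrix, and to optimize over $u\in B^d$. Their goal was an error proportional to $\eps(\|c\|+\|Q\|_*)$ with $d$ of order $\eps^{-2}\log m$, as in the Johnson--Lindenstrauss lemma. Their analysis uses both $\|Px\|\approx\|x\|$ and $PP^\top\approx I$. These are incompatible when $d\ll n$, since the first needs entries of variance $1/d$ and the second needs variance $1/n$. With variance $1/n$, the minimum of $c^\top x$ over the ball changes from $-\|c\|$ to about $-\sqrt{d/n}\,\|c\|$. With variance $1/d$ this value is right, but $P^\top u$ has norm about $\sqrt{n/d}$ when $\|u\|=1$. The projected problem then samples $F$ far outside the trust region, where it could meet spurious minima and spurious feasible points.

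Later work on projected quadratic programs includes \cite{VPDL19,DLPV}. For convex problems, duality gives guarantees on the optimal value \cite{DX} and ways to retrieve solutions \cite{Zhang}. For nonconvex black boxes, the known global guarantees that are independent of $n$ assume that the objective depends, exactly or nearly, on a few linear forms \cite{Wang,Qian,CMO}. The bounds of \cite{CMO} for general Lipschitz objectives deteriorate with $n$. Nuclear norm bounds on the Hessian have been used to weaken the dimension dependence of local methods \cite{Yue}. The effect of Gaussian projections on landscape features is examined experimentally in \cite{ORJBR}.

\subsection{\dots and a way past it}

We project the black boxes themselves, without building a surrogate model. From now on $P\in\R^{d\times n}$ has independent centered Gaussian entries of variance $1/d$, and we compare
\[
x\mapsto F(x)\ \text{ on }B^n\qquad\text{with}\qquad u\mapsto F(P^\top u)\ \text{ on }B^d .
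\]
Suppose that all $f_i$ are admissible and that
\begin{equation}\label{eq:d}
d\ \ge\ \frac{\C_0}{\eps^2}\,\log\frac{m+1}{\eps\delta},
\end{equation}
where $\C_0$ is a universal constant. Our main result (Theorem~\ref{thm:main}) is that, with probability at least $1-\delta$, there is a {\it convex} set $\mathcal R\subseteq B^n\times B^d$ which projects onto both balls and on which $\|F(x)-F(P^\top u)\|_\infty\le\eps$.

So, up to $\eps$, the projection neither loses nor creates vectors of function values. Since $\mathcal R$ is convex, it also preserves, with the same tolerance, the components of feasible sets, the barriers between basins, and persistent homology in every degree (Corollary~\ref{cor:top}). On the same event, $O(1/\eps)$ TR steps with linear models bring any $P^\top u$ back into $B^n$ while changing $F$ by at most $\eps$ (Theorem~\ref{thm:retrieve}). To our knowledge these are the first such guarantees for nonconvex black-box problems without a low effective dimension. Section~\ref{s:sharp} shows that \eqref{eq:d} has the optimal order for fixed $\delta$ and $\eps^{-3}\le m\le n$. It also shows that bounds like \eqref{eq:H} characterize, up to uniform approximation, the Lipschitz families whose ranges are preserved on all trust regions of radius at most one with $d$ independent of $n$.

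The proof has two parts. First, Gordon's comparison theorem \cite{G85,G88} shows that every $P^\top u$ is a point of a slightly enlarged $B^n$ plus a small multiple of a typical Gaussian vector. (Gordon's theorem was used in \cite{Larsen} to study when a random subspace meets a sublevel set.) Second, a typical Gaussian perturbation has little effect on $F$ at {\it all} points of the ball at once. This rests on our main estimate, Lemma~\ref{lem:width}, which bounds the Gaussian width of a set of gradients using only \eqref{eq:H}. The same width appears as a complexity parameter in Eldan's work on mean-field approximation \cite{Eldan}. Our minimax step follows the one used for terminal embeddings \cite{NN}. For distance functions of point clouds, persistent homology under random projections was studied in \cite{Sheehy}.

\section{Random projections for black-box functions}

Below, $\C$ denotes a universal constant that may change from line to line. The letters $g$ and $h$ denote independent standard Gaussian vectors. The Gaussian width of a bounded set $T$ is $w(T)=\E\sup_{t\in T}\ip gt$. The Gaussian smoothing of $f$ is
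\[
f^{[s]}(x)=\E f(x+sg),
\]
and it satisfies \eqref{eq:H} whenever $f$ does. We write $I(\cdot\,;\cdot)$ for mutual information and $D(\cdot\|\cdot)$ for relative entropy, with natural logarithms.

\subsection{Approximation lemmas}

\begin{lemma}\label{lem:smooth}
Let $f$ satisfy \eqref{eq:H}. Then for all $x\in\R^n$ and $s>0$:
\begin{itemize}
\item[(i)] $|f^{[s]}(x)-f(x)|\le s^2/2$ and $\|\nabla f^{[s]}(x)-\nabla f(x)\|\le\sqrt2\,s$;
\item[(ii)] $\E\|\nabla f(x+sg)-\nabla f(x)\|^2\le 3s^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\psi=f^{[s]}-f$. The heat equation gives $\psi(x)=\frac12\int_0^{s^2}\E\tr\nabla^2 f(x+\sqrt t\,g)\,dt$, so $|\psi|\le s^2/2$. The Hessian of $\psi$ has spectral norm at most $2$. A central difference with step $t$ therefore gives $\|\nabla\psi\|\le s^2/(2t)+t$, and we take $t=s/\sqrt2$.

(ii) By the Gaussian Poincar\'e inequality, the variances of the coordinates of $\nabla f(x+sg)$ sum to at most $s^2\,\E\|\nabla^2f(x+sg)\|_F^2\le s^2$. The squared bias is at most $2s^2$ by (i).
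\end{proof}

Part (ii) says that $\nabla f(x)$ can be decoded, to accuracy $O(s)$, from the noisy message $x+sg$. A message of bounded norm carries only $O(s^{-2})$ bits, and this budget must be shared among all noise levels. The next proof combines this principle, familiar from the Gaussian broadcast channel \cite{Bergmans}, with Talagrand's greedy partitioning scheme \cite{Tal}.

\begin{lemma}\label{lem:net}
Let $f$ satisfy \eqref{eq:H} and let $0<r\le\frac12$. Then $\nabla f(2B^n)$ has a finite $r$-net $T_r$ with $w(T_r)\le\C\sqrt{\log(1/r)}$.
\end{lemma}

\begin{proof}
Let $V=\nabla f$, which is $1$-Lipschitz, and let $X\subseteq 2B^n$ be a finite $(r/2)$-net of $2B^n$. For nonempty $A\subseteq X$, let $\capa_s(A)$ be the maximum of $I(\xi;\xi+sg)$ over random vectors $\xi\in A$ independent of $g$. It is monotone in $A$, and
\begin{equation}\label{eq:cap}
0\le s^2\capa_s(A)\le 2,\qquad (s/4)^2\capa_{s/4}(A)\le s^2\capa_s(A).
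\end{equation}
The first bound follows from $I(\xi;\xi+sg)\le\E\|\xi\|^2/(2s^2)$. For the second, $\xi+sg/4$ can be realized as the average of $16$ observations with noise level $s$ that are independent given $\xi$, and information is subadditive over such observations.

We claim that if $E_1,\dots,E_N\subseteq A$ are nonempty and the sets $V(E_l)$ are at mutual distance greater than $5s$, then
\begin{equation}\label{eq:growth}
\sum_{l}\exp\big(2\capa_s(E_l)-2\capa_s(A)\big)\le4 .
\end{equation}
Draw an index $L$ with law $(p_l)$, draw $\xi$ from an optimal law on $E_L$, and put $z=\xi+sg$. Let $\nu$ be the law of $z$, and $\nu_l$ its law given $L=l$. The sets $Z_l=\{z\;|\;\mathrm{dist}(V(z),V(E_l))\le 5s/2\}$ are disjoint. Lemma~\ref{lem:smooth}(ii) and Markov's inequality give $\nu_l(Z_l)\ge\frac12$. By data processing and Gibbs' inequality,
\[
I(L;z)=\sum_lp_lD(\nu_l\|\nu)\ge\frac12\sum_lp_l\log\frac1{\nu(Z_l)}-\log2\ge\frac12\sum_lp_l\log\frac1{p_l}-\log 2 .
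\]
Moreover $\capa_s(A)\ge I(\xi;z)=I(L;z)+\sum_lp_l\capa_s(E_l)$. Taking $p_l$ proportional to $\exp(2\capa_s(E_l))$ proves \eqref{eq:growth}.

Put $r_j=4^{1-j}$ and $s_j=r_j/40$. We build nested partitions of $X$. Each cell of level $j$ will contain a {\it center} $x_0$ such that $\|V(x)-V(x_0)\|\le r_j$ on the cell. Level $0$ is $X$ itself, with any center. To split a cell $A$ of level $j$, repeat the following until $A$ is exhausted. Let $A'$ be the part of $A$ not yet assigned. Choose $x_l\in A'$ so that
\[
E_l=\{x\in A'\;|\;\|V(x)-V(x_l)\|\le r_{j+2}\}
\]
has the largest possible value of $\capa_{s_j}$. The next cell is $\{x\in A'\;|\;\|V(x)-V(x_l)\|\le r_{j+1}\}$. Its center is $x_l$, and we give it the weight $\frac18\exp(2\capa_{s_j}(E_l)-2\capa_{s_j}(A))$. The sets $V(E_l)$ are at mutual distance greater than $r_{j+1}-2r_{j+2}=5s_j$. By \eqref{eq:growth}, the weights of the children of $A$ sum to at most $\frac12$.

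Fix $x\in X$. Let $A_j$ be its cell of level $j$, let $e^{-\ell_j}$ be the weight of $A_{j+1}$, and let $\kappa_j=s_j^2\capa_{s_j}(A_j)\in[0,2]$. Let $E_l$ be the set chosen when $A_{j+1}$ was created. The center of $A_{j+2}$ was a candidate at that moment, so $\capa_{s_j}(E_l)\ge\capa_{s_j}(A_{j+2})$. With \eqref{eq:cap} this gives $s_j^2\ell_j\le s_j^2\log8+2(\kappa_j-\kappa_{j+2})$. The sum over $j$ telescopes, and
\begin{equation}\label{eq:budget}
\sum_{j\ge0}r_j^2\ell_j\le\C .
\end{equation}

Let $\pi_j(x)$ be the center of $A_j$. For $t\ge0$, the inequality
\[
\ip{g}{V(\pi_{j+1}(x))-V(\pi_j(x))}\le r_j\Big(\sqrt{2(\ell_0+\dots+\ell_j)}+t\Big)
\]
depends only on the cell $A_{j+1}$ and fails with probability at most $e^{-(\ell_0+\dots+\ell_j)}e^{-t^2/2}$. These probabilities, summed over all cells of all positive levels, give at most $e^{-t^2/2}$. Let $J$ be the least index with $r_J\le r/2$. Outside the exceptional event, every $x\in X$ satisfies
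\[
\ip{g}{V(\pi_J(x))-V(\pi_0(x))}\le\C\sum_{j<J}r_j\sqrt{\ell_j}+\C t\le\C\sqrt J+\C t .
\]
Here we used the geometric decay of $r_j$, then the Cauchy--Schwarz inequality and \eqref{eq:budget}. Since $\pi_0$ is constant, the $r$-net $T_r=V(\pi_J(X))$ has width at most $\C\sqrt J$.
\end{proof}

After smoothing, the scales below a fixed power of $s$ contribute only a constant to the width. We prove this by stochastic localization, in its filtering form (see \cite{EAM}).

\begin{lemma}\label{lem:width}
Let $f$ satisfy \eqref{eq:H}, let $c\in\R^n$ and let $0<s\le\frac12$. Then
\[
w\big(\nabla f^{[s]}(c+2B^n)\big)\le\C\sqrt{\log(1/s)} .
\]
\end{lemma}

\begin{proof}
Condition \eqref{eq:H} is invariant under translations, so we take $c=0$. Let $V=\nabla f^{[s]}$. It suffices to bound $\E\ip{g}{V(\xi)}$ for every measurable $\xi=\xi(g)$ with finitely many values in $2B^n$.

Let $Y_t=t\xi+W_t$, where $W$ is an independent Brownian motion, and let $\mathcal Y_t$ be the $\sigma$-field generated by $Y$ up to time $t$. Put
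\[
\xi_t=\E[\xi\,|\,\mathcal Y_t],\qquad g_t=\E[g\,|\,\mathcal Y_t],\qquad K_t=\E[g(\xi-\xi_t)^\top|\,\mathcal Y_t].
\]
The filtering equation \cite{LS} says that $dg_t=K_t\,d\tilde W_t$, where $\tilde W_t=Y_t-\int_0^t\xi_\tau\,d\tau$ is a Brownian motion. Any law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to the standard Gaussian law. Hence
\begin{equation}\label{eq:info}
\int_0^t\E\|K_\tau\|_F^2\,d\tau=\E\|g_t\|^2\le2I(g;\mathcal Y_t)\le t\,\E\|\xi\|^2\le4t .
\end{equation}

Fix $t\in[0,s^{-4}]$. Apply Lemma~\ref{lem:net} to $f^{[s]}$ with $r=s^2$, and write $V(\xi_t)$ as a point of the net plus a $\mathcal Y_t$-measurable remainder of norm at most $s^2$. By \eqref{eq:info},
\begin{equation}\label{eq:coarse}
\E\ip{g}{V(\xi_t)}\le w(T_r)+s^2\,\E\|g_t\|\le\C\sqrt{\log(1/s)}+2 .
\end{equation}

It remains to compare $\xi$ with $\xi_t$. Let $t'=t+s^{-2}$ and $z=s^2(Y_{t'}-Y_t)$. For $\theta\in[0,1]$ put
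\[
z_\theta=(1-\theta)\xi_t+\theta z+s\sqrt{1-\theta^2}\,h,\qquad H_\theta=\nabla^2f(z_\theta),
\]
where $h$ is independent of $(g,W)$. Given $g$ and $\mathcal Y_t$, the vector $z_\theta$ is Gaussian with mean $(1-\theta)\xi_t+\theta\xi\in2B^n$ and covariance $s^2I$. Therefore
\[
\E\ip{g}{V(\xi)-V(\xi_t)}=\int_0^1\Big(\E\,g^\top H_\theta(\xi-\xi_{t'})+\E\,g^\top H_\theta(\xi_{t'}-\xi_t)\Big)\,d\theta .
\]
The matrix $H_\theta$ is determined by $\mathcal Y_{t'}$ and $h$. So the first term of the integrand equals $\E\tr(H_\theta K_{t'})$, which is at most $\E\|K_{t'}\|_F$.

For the second term, the law of $(g,z_\theta)$ has relative entropy at most $2/s^2$ with respect to $\mathcal N(0,I)\otimes\mathcal N(0,s^2I)$, by convexity. Under this product law, $\|H_\theta\|_F\le 1$ implies that $\exp(\|H_\theta g\|^2/4)$ has mean at most $\sqrt2$. The variational formula for relative entropy gives $\E\|H_\theta g\|^2\le8/s^2+2\log2\le9/s^2$. Thus
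\begin{equation}\label{eq:fine}
\E\ip{g}{V(\xi)-V(\xi_t)}\le\big(\E\|K_{t'}\|_F^2\big)^{1/2}+\frac3s\big(\E\|\xi_{t'}-\xi_t\|^2\big)^{1/2}.
\end{equation}

Now average over $t\in[0,s^{-4}]$. By \eqref{eq:info}, the average of $\E\|K_{t'}\|_F^2$ is at most $8$. The average of $\E\|\xi_{t'}-\xi_t\|^2=\E\|\xi_{t'}\|^2-\E\|\xi_t\|^2$ is at most $4s^{-2}/s^{-4}=4s^2$. So the right-hand side of \eqref{eq:fine} is at most $9$ for some $t$. Adding \eqref{eq:coarse} completes the proof.
\end{proof}

We also need this estimate when the center of the ball depends on the Gaussian vector. Given $f_0,\dots,f_m$ and $s$, define
\[
M(h,a)=\max_{0\le i\le m}\ \max_{x\in2B^n}\big|\ip{h}{\nabla f_i^{[s]}(x+ah)}\big| .
\]
The dependence is removed by a rotation, as in the Maurey--Pisier argument \cite{Pisier}.

\begin{lemma}\label{lem:decouple}
Let $f_0,\dots,f_m$ be admissible, $0<s\le\frac12$ and $p\ge\max(2,\log\frac{m+1}{s})$. If $0\le a\le\min(s/2,p^{-1/2})$, then $\|M(h,a)\|_{L^p}\le\C\sqrt p$.
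\end{lemma}

\begin{proof}
Fix $f=f_i$ and let $\phi=f^{[s']}$ with $s'=\sqrt{s^2-a^2}\ge s/2$, so that $f^{[s]}(y)=\E\phi(y+ag)$. Gaussian integration by parts gives $|\E\ip{g}{\nabla\phi(y+ag)}|=a\,|\E\tr\nabla^2\phi(y+ag)|\le a$. Hence, for all $x$ and $h$,
\[
\big|\ip{h}{\nabla f^{[s]}(x+ah)}\big|\le a+\E_g\big|\ip{h-g}{\nabla\phi(x+a(h+g))}\big| .
\]
The vectors $g_1=(h-g)/\sqrt2$ and $g_2=(h+g)/\sqrt2$ are independent standard Gaussians. Put $c=\sqrt2\,ag_2$ and $S=\nabla\phi(c+2B^n)$. By Jensen's inequality,
\[
\Big\|\max_{x\in2B^n}\big|\ip{h}{\nabla f^{[s]}(x+ah)}\big|\Big\|_{L^p}\le a+\sqrt2\,\Big\|\max_{t\in S}|\ip{g_1}{t}|\Big\|_{L^p}.
\]
The set $S$ lies in the ball of radius $\rho=\|\nabla\phi(c)\|+2$ around the origin. Given $g_2$, Gaussian concentration bounds the $L^p$ norm of $\max_{t\in S}|\ip{g_1}t|$ by $2w(S)+\C\rho\sqrt p$. Lemma~\ref{lem:width} gives $w(S)\le\C\sqrt p$. By Lemma~\ref{lem:smooth} and $\|\nabla f(0)\|\le 1$ we have $\E\rho\le\C$. Since $\rho$ is a $\sqrt2a$-Lipschitz function of $g_2$, also $\|\rho\|_{L^p}\le\C+\C a\sqrt p\le\C$. This proves the bound for a single $i$. The maximum over $i$ costs a factor $(m+1)^{1/p}\le e$.
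\end{proof}

Finally we recall Gordon's min-max theorem \cite{G85,G88}; see \cite{TOH} for the version with a factor $2$. Let $G$ be an $n\times d$ standard Gaussian matrix, with $h\in\R^n$ and $g\in\R^d$. Let $u_\iota\in\R^d$ and $\lambda(\iota,e)\in\R$ depend continuously on an index $\iota$ in a compact set and on a unit vector $e\in\R^n$. Then
\begin{multline}\label{eq:gordon}
\Prob\Big[\min_\iota\max_{\|e\|=1}\big(e^\top Gu_\iota-\lambda(\iota,e)\big)\le0\Big]\\
\le2\,\Prob\Big[\min_\iota\max_{\|e\|=1}\big(\|u_\iota\|\ip he+\ip{g}{u_\iota}-\lambda(\iota,e)\big)\le0\Big].
\end{multline}
This direction of the comparison requires no convexity, and the $u_\iota$ need not be distinct.

\begin{lemma}\label{lem:transfer}
Let $\sigma=d^{-1/2}$, let $0<\eta<1$, and let $\mathcal G\subseteq\R^n$ be compact. Put
$q=\Prob[h\notin\mathcal G]+\Prob[\,|\sigma\|g\|-1|\ge\eta\,]$, where $g\in\R^d$.
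\begin{itemize}
\item[(i)] With probability at least $1-2q$, every point of $P^\top B^d$ has the form $x+ah$ with $\|x\|\le1+\eta$, $0\le a\le\sigma$ and $h\in\mathcal G$.
\item[(ii)] Let $K\subseteq4B^n$ be a compact set such that $\sigma|\ip ht|\le\eta$ for all $h\in\mathcal G$ and $t\in K$. With probability at least $1-2q$, we have $\|Pt\|\ge\|t\|-5\eta$ for all $t\in K$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $P^\top=\sigma G$.

(i) The points of the stated form make up a compact set. Let $Z$ be a compact subset of its complement. Apply \eqref{eq:gordon} with $\iota=(u,y)\in B^d\times Z$, $u_\iota=u$ and $\lambda=\ip ey/\sigma$. The event on the left is that $P^\top B^d$ meets $Z$. On the event on the right, some $(u,y)$ satisfies $\big\|y-\sigma\|u\|h\big\|\le\sigma\|g\|$. By the choice of $Z$, this forces $h\notin\mathcal G$ or $\sigma\|g\|>1+\eta$. So $P^\top B^d$ meets $Z$ with probability at most $2q$. Now let $Z$ increase to the whole complement, which is open.

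(ii) Apply \eqref{eq:gordon} to $G^\top$, with $\iota=u_\iota=t\in K$ and $\lambda=(\|t\|-5\eta)/\sigma$. The event on the left is that $\|Pt\|\le\|t\|-5\eta$ for some $t\in K$. The event on the right is that $(\sigma\|g\|-1)\|t\|+\sigma\ip ht+5\eta\le0$ for some $t\in K$. The latter is impossible if $h\in\mathcal G$ and $\sigma\|g\|>1-\eta$.
\end{proof}

\subsection{Trust region problems and their landscapes}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a universal constant $\C_0$ with the following property. Let $f_0,\dots,f_m$ be admissible, let $\eps,\delta\in(0,\frac12]$, and let $d$ satisfy \eqref{eq:d}. With probability at least $1-\delta$, there is a compact convex set $\mathcal R\subseteq B^n\times B^d$ such that:
\begin{itemize}
\item[(i)] $\|F(x)-F(P^\top u)\|_\infty\le\eps$ for all $(x,u)\in\mathcal R$;
\item[(ii)] there are continuous maps $\alpha:B^n\to B^d$ and $\beta:B^d\to B^n$ with $(x,\alpha(x))\in\mathcal R$ for all $x\in B^n$ and $(\beta(u),u)\in\mathcal R$ for all $u\in B^d$.
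\end{itemize}
\end{theorem}

\begin{proof}
Put $\eta=s=\eps/12$, $\sigma=d^{-1/2}$ and $p=\log\frac{m+1}{\eta\delta}$. For $\C_0$ large, Lemma~\ref{lem:decouple} applies to every $a\in[0,\sigma]$. By Minkowski's inequality, the random variable
\[
N(h)=\sigma M(h,0)+\int_0^\sigma M(h,a)\,da
\]
then satisfies $\|N\|_{L^p}\le\C\sigma\sqrt p\le\eta/e$. Hence $\Prob[N>\eta]\le e^{-p}<\delta/8$. Choose a compact set $\mathcal G\subseteq\{N\le\eta\}$ of Gaussian measure at least $1-\delta/8$.

Let $K$ be the convex hull of the vectors $\pm\nabla f_i^{[s]}(x)$ for $0\le i\le m$ and $x\in2B^n$. It is compact, and $K\subseteq4B^n$ by Lemma~\ref{lem:smooth}. Define the seminorm $|v|_K=\max_{t\in K}\ip tv$, so that $|h|_K=M(h,0)$. Integration along segments shows that, for $x,x'\in2B^n$, $h\in\mathcal G$ and $0\le a\le\sigma$,
\begin{equation}\label{eq:good}
\|F^{[s]}(x)-F^{[s]}(x')\|_\infty\le|x-x'|_K,\qquad
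\|F^{[s]}(x'+ah)-F^{[s]}(x')\|_\infty\le\eta,\qquad |ah|_K\le\eta .
\end{equation}

For $\C_0$ large, concentration of $\|g\|$ gives $q\le\delta/4$ in Lemma~\ref{lem:transfer}. Both conclusions of that lemma therefore hold on an event $\mathcal E$ of probability at least $1-\delta$. On $\mathcal E$ we define the compact convex set
\[
\mathcal R=\{(x,u)\in B^n\times B^d\;|\;|x-P^\top u|_K\le6\eta\}.
\]

(i) Let $(x,u)\in\mathcal R$, and write $P^\top u=x'+ah$ as in Lemma~\ref{lem:transfer}(i). Then $|x-x'|_K\le7\eta$. By \eqref{eq:good} and Lemma~\ref{lem:smooth}(i), $\|F(x)-F(P^\top u)\|_\infty\le7\eta+\eta+s^2\le\eps$.

(ii) Given $u\in B^d$, write $P^\top u=x'+ah$ again and take $x=x'/(1+\eta)\in B^n$. Then $|x-P^\top u|_K\le4\eta+\eta=5\eta$. Given $x\in B^n$, the minimax theorem and Lemma~\ref{lem:transfer}(ii) give
\[
\min_{u\in B^d}|x-P^\top u|_K=\max_{t\in K}\big(\ip tx-\|Pt\|\big)\le5\eta .
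\]
So every point of either ball has a partner at distance at most $5\eta$. The same partner is at distance less than $6\eta$ from all points in a neighborhood. Cover the ball by finitely many such neighborhoods, and average the partners with a subordinate partition of unity. By convexity of $|\cdot|_K$, this yields $\alpha$ and $\beta$.
\end{proof}

The event $\mathcal E$ depends on $F$, but not on what is done with its values. One matrix $P$ thus serves for all right-hand sides, all equality constraints and all ways of combining the $f_i$ into a merit function. For $S\subseteq\R^{m+1}$, put $S^\eps=S+[-\eps,\eps]^{m+1}$ and
\[
X(S)=\{x\in B^n\;|\;F(x)\in S\},\qquad U(S)=\{u\in B^d\;|\;F(P^\top u)\in S\}.
\]

\begin{corollary}\label{cor:top}
Under the assumptions of Theorem~\ref{thm:main}, the following hold on $\mathcal E$.
\begin{itemize}
\item[(i)] For every $S$, we have $\alpha(X(S))\subseteq U(S^\eps)$ and $\beta(U(S))\subseteq X(S^\eps)$. The compositions $\beta\alpha:X(S)\to X(S^{2\eps})$ and $\alpha\beta:U(S)\to U(S^{2\eps})$ are homotopic to the inclusions.
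\item[(ii)] Let $\Phi:\R^{m+1}\to\R$ be $1$-Lipschitz for $\|\cdot\|_\infty$. In every degree, the sublevel persistence diagrams of $\Phi(F(x))$ on $B^n$ and of $\Phi(F(P^\top u))$ on $B^d$ are at bottleneck distance at most $\eps$.
\item[(iii)] If $\Lambda\subseteq B^d$ is an $\eps$-net, then $F(P^\top\Lambda)$ and $F(B^n)$ are at Hausdorff distance at most $5\eps$ for $\|\cdot\|_\infty$. In particular, $(3/\eps)^d$ nonadaptive evaluations determine $F(B^n)$ to this accuracy, for every $n$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) The inclusions are immediate. Both $x$ and $\beta\alpha(x)$ are paired with $\alpha(x)$ in $\mathcal R$, and by convexity so is the segment between them. On this segment $F$ stays within $2\eps$ of $F(x)$, so the straight-line homotopy works. The argument for $\alpha\beta$ is the same.

(ii) By (i), the maps induced by $\alpha$ and $\beta$ on homology with field coefficients form an $\eps$-interleaving of the two sublevel filtrations. For continuous functions on balls, an $\eps$-interleaving implies bottleneck distance at most $\eps$ \cite{CSGO}.

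(iii) Every value in $F(P^\top\Lambda)$ is within $\eps$ of $F(B^n)$. Conversely, given $x\in B^n$, some point of $\Lambda$ equals $(1-\eps)\alpha(x)+\eps e$ with $e\in B^d$. It is paired with $(1-\eps)x+\eps\beta(e)$, which is within $2\eps$ of $x$. Each $f_i$ is $2$-Lipschitz on $B^n$, and the claim follows.
\end{proof}

For instance, suppose that two feasible points of \eqref{eq:main} cannot be joined by a path in $B^n$ even when the constraints are relaxed by $2\eps$. By (i), their images under $\alpha$ cannot be joined in the projected feasible set relaxed by $\eps$. The same holds with the two problems exchanged.

\subsection{Retrieving points of the trust region}

The map $\beta$ is defined through all gradients of $F^{[s]}$ on $2B^n$, so it does not give an efficient method. Instead we remove $y=P^\top u$ in small equal portions, and replace each portion by a short step that has nearly the same effect on $F$.

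\medskip\noindent{\bf Retrieval.} Put $\eta=\eps/12$, $L=\lceil1/\eta\rceil$ and $y_0=y$. For $k=0,\dots,L-1$:
\begin{enumerate}
\item Put $y_k'=y_k-y/L$. Evaluate $F(y_k)$, $F(y_k')$, and the forward-difference Jacobian $J_k$ of $F$ at $y'_k$ with step $\eta/\sqrt n$.
\item Put $y_{k+1}=y_k'+v_k$, where $v_k$ solves the convex TR subproblem
\[
\min\,\big\{\|F(y_k')+J_kv-F(y_k)\|_\infty\;\big|\;\|v\|\le(1+\eta)/L\big\}.
\]
\end{enumerate}
Return $\hat x=y_L/(1+\eta)$.

\begin{theorem}\label{thm:retrieve}
Under the assumptions of Theorem~\ref{thm:main} and on $\mathcal E$, the following holds for every $u\in B^d$. Retrieval uses $L(n+2)=O(n/\eps)$ evaluations and returns $\hat x\in B^n$ with $\|F(\hat x)-F(P^\top u)\|_\infty\le\eps$.
\end{theorem}

\begin{proof}
Write $y=x'+ah$ as in Lemma~\ref{lem:transfer}(i). This decomposition is needed only in the analysis. We have $y_k=x_k+a_kh$, where
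\[
a_k=(1-k/L)\,a,\qquad x_k=(1-k/L)\,x'+v_0+\dots+v_{k-1}.
\]
Thus $\|x_k\|\le1+\eta$ for all $k$. Since $y_L=x_L$, we get $\hat x\in B^n$.

Each row of $J_k$ is within $\eta/2$ of the true gradient. Hence, for $\|v\|\le2/L$,
\[
\|F(y_k'+v)-F(y_k')-J_kv\|_\infty\le\tfrac12\|v\|^2+\tfrac\eta2\|v\|\le3\eta/L .
\]
The vector $x'/L$ is feasible in step 2, and $y_k'+x'/L=x_k+a_{k+1}h$. By the optimality of $v_k$ and Lemma~\ref{lem:smooth}(i) with $s=\eta$,
\begin{align*}
\|F(y_{k+1})-F(y_k)\|_\infty&\le\frac{6\eta}L+\|F(x_k+a_{k+1}h)-F(x_k+a_kh)\|_\infty\\
&\le\frac{6\eta}L+\eta^2+\int_{a_{k+1}}^{a_k}M(h,b)\,db .
\end{align*}
Since $N(h)\le\eta$ and $L\le2/\eta$, summing over $k$ gives $\|F(y_L)-F(y)\|_\infty\le9\eta$. The $f_i$ are $3$-Lipschitz on $2B^n$, so the final rescaling adds at most $3\eta$.
\end{proof}

Following \cite{VPDL}, we introduce a tightened and a relaxed projected problem:
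\begin{equation}\tag{$P^\pm_\eps$}
v^\pm=\min\,\{f_0(P^\top u)\;|\;f_i(P^\top u)\le\pm\eps\ (1\le i\le m),\ u\in B^d\}.
\end{equation}
An infeasible problem has value $+\infty$.

\begin{corollary}\label{cor:opt}
Suppose that \eqref{eq:main} is feasible. Under the assumptions of Theorem~\ref{thm:main} and on $\mathcal E$, we have $v^+-\eps\le v^*\le v^-+\eps$. Moreover:
\begin{itemize}
\item[(i)] From an optimal point of $(P^+_\eps)$, retrieval gives $\hat x\in B^n$ with $f_0(\hat x)\le v^*+2\eps$ and $f_i(\hat x)\le2\eps$ for $i\ge1$.
\item[(ii)] From any feasible point of $(P^-_\eps)$, retrieval gives a feasible point of \eqref{eq:main}.
\item[(iii)] Let $f_1,\dots,f_m$ be convex, and suppose that some $x_0\in B^n$ has $f_i(x_0)\le-r$ for all $i\ge1$, where $r\ge2\eps$. Then $(P^-_\eps)$ is feasible, and from its optimal point retrieval gives a feasible $\hat x$ with $f_0(\hat x)\le v^*+2\eps+8\eps/r$.
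\end{itemize}
\end{corollary}

\begin{proof}
Let $x^*$ be optimal for \eqref{eq:main}. Then $\alpha(x^*)$ is feasible for $(P^+_\eps)$, with value at most $v^*+\eps$. Together with Theorem~\ref{thm:retrieve}, this proves the two inequalities, (i) and (ii). For (iii), let $\lambda=2\eps/r$ and $x=(1-\lambda)x^*+\lambda x_0$. Then $f_i(x)\le-2\eps$ for $i\ge1$, and $f_0(x)\le v^*+4\lambda$. So $\alpha(x)$ is feasible for $(P^-_\eps)$, with value at most $v^*+4\lambda+\eps$. Retrieval adds at most $\eps$.
\end{proof}

For the subproblem \eqref{eq:trs}, one can take for $r$ the radius of a largest ball in the feasible set, called its {\it fullness} in \cite{VPDL}. Part (iii) is then a guarantee of the kind sought there, with retrieval in place of the map $u\mapsto P^\top u$.

\subsection{Sharpness of the dimension and of the assumption}\label{s:sharp}

When there are many constraints, no matrix does better than a Gaussian one, even if it is chosen with full knowledge of $F$.

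\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $0<\eps<c$ and $\eps^{-3}\le m\le n$. Put $f_0=0$ and $f_i(x)=x_i$ for $1\le i\le m$. Let $P$ be any $d\times n$ matrix such that each $x\in B^n$ has some $u\in\R^d$ with $\|F(x)-F(P^\top u)\|_\infty\le\eps$. Then $d\ge c\,\eps^{-2}\log(m/\eps)$.
\end{theorem}

\begin{proof}
We have $\log(m/\eps)\le\frac43\log m$. If $d\ge m^{3/4}$, then $d\ge\eps^{-2}m^{1/12}$ and we are done. Otherwise, observe that $B^m$ lies within $\ell_\infty$ distance $\eps$ of a subspace of dimension at most $d$. The Garnaev--Gluskin bound on Kolmogorov widths \cite{GG} states that, for $d<m$, this requires $\eps\ge c'\min\big(1,\sqrt{\log(em/d)/d}\,\big)$, with $c'>0$ universal. Since $\log(em/d)\ge\frac14\log m$, the claim follows.
\end{proof}

Next we show that, for Lipschitz functions, the two quantities in \eqref{eq:H} are the ones that matter.

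\begin{theorem}\label{thm:char}
Let $\mathcal F$ be a family of $1$-Lipschitz functions $f:\R^n\to\R$, where $n$ may vary. The following are equivalent.
\begin{itemize}
\item[(i)] For every $\eps>0$ there is a $d$ such that, for each $f\in\mathcal F$, each center $c\in\R^n$ and each radius $0<\rho\le1$, the sets $f(c+\rho B^n)$ and $f(c+\rho P^\top B^d)$ are within Hausdorff distance $\eps$ with probability at least $\frac12$.
\item[(ii)] For every $\eps>0$ there is a $\tau$ such that each $f\in\mathcal F$ is uniformly within $\eps$ of some $\phi\in C^2(\R^n)$ with $\|\nabla^2\phi\|_F\le\tau$ and $|\tr\nabla^2\phi|\le\tau$ everywhere.
\end{itemize}
\end{theorem}

\begin{proof}
We may take $\eps\le\frac12$. Assume (ii). Taylor's formula along a unit segment gives $\|\nabla\phi(c)\|\le1+2\eps+\tau/2$. Hence $x\mapsto\phi(c+\rho x)/(2+\tau)$ is admissible. Theorem~\ref{thm:main}, with $m=0$, $\delta=\frac12$ and accuracy $\eps/(2+\tau)$, gives (i) with $3\eps$ in place of $\eps$.

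Assume (i). Take $\rho=\eps$ and put $\sigma=\eps/\sqrt d$. For $a\le\sigma$, the point $c+ag$ has the law of $c+\rho P^\top u$ for a fixed $u\in B^d$. So $|f(c+ag)-f(c)|\le2\eps$ with probability at least $\frac12$. The variance of $f(c+ag)$ is at most $a^2\le\eps^2$. Chebyshev's inequality therefore gives $|f^{[a]}-f|\le4\eps$ everywhere. Smoothing twice, we get $|f^{[a]}-f|\le8\eps$ for all $a\le\sqrt2\sigma$. Hence
\[
\phi=\sigma^{-2}\int_{\sigma^2}^{2\sigma^2}f^{[\sqrt t\,]}\,dt
\]
is within $8\eps$ of $f$. By the heat equation, $|\tr\nabla^2\phi|=2\sigma^{-2}|f^{[\sqrt2\sigma]}-f^{[\sigma]}|\le8d/\eps$. Finally, $\nabla^2f^{[a]}(c)=a^{-1}\E[g\,\nabla f(c+ag)^\top]$ has Frobenius norm at most $1/a$, by Bessel's inequality. So $\|\nabla^2\phi\|_F\le\sqrt d/\eps$, and (ii) holds with accuracy $8\eps$ and $\tau=8d/\eps$.
\end{proof}

We remark that a number of evaluations independent of $n$ is possible only if some of them are made far outside the trust region. Let $\psi\in C^2(\R)$ vanish on $(-\infty,\frac12]$, with $|\psi''|\le1$ and $\psi(1)=-\frac1{10}$. For a uniformly random unit vector $v$, the function $\psi(\ip vx)$ is admissible. At a given point of norm at most $\rho$, it is nonzero with probability at most $e^{-n/(8\rho^2)}$. Distinguishing it from zero with a bounded number of evaluations therefore needs $\rho=\Omega(\sqrt n)$.

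\section*{Conclusion}

For admissible functions, one Gaussian matrix drawn independently of the problem reduces a constrained nonconvex trust region problem to $O(\eps^{-2}\log\frac{m+1}{\eps\delta})$ variables. With probability $1-\delta$, the small problem has the same values and the same persistent topology up to $\eps$, and its points can be brought back with $O(n/\eps)$ evaluations.

The projected problem is still nonconvex, and the method requires black boxes that can be evaluated, and satisfy \eqref{eq:H}, outside the trust region. We do not know whether the term $\log(1/\eps)$ in \eqref{eq:d} is needed when $m$ is small.

\end{document}
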